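# Phase transitions in the generalization behaviour of noisy tree perceptrons: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schottky and Krey found by a replica calculation that the "Aha-effect" transitions of two-layer perceptrons with non-overlapping receptive fields survive input and output noise, and that their type is governed by an order index which the noise does not change. We give a short rigorous proof. It covers the original model, with binary inputs, spherical couplings, any permutation-invariant output function and any common noise level of teacher and student. Adding one example, or a weak field, shows that the free energy solves a first-order equation in two variables. Its solution is the replica-symmetric formula, from which the transitions, the rescaling laws and the behaviour for large training sets follow.

## 1 Introduction and overview

### 1.1 The model and the problem

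We consider the machines of [1]. There are $N=KM$ inputs, divided into $K$ blocks $\xi_k\in\{\pm1\}^M$, with $K$ fixed. Couplings $w=(w_1,\dots,w_K)$ with $|w_k|^2=M$ produce the local fields and the noise-free output
$$h_k(w,\xi)=\frac{w_k\cdot\xi_k}{\sqrt M},\qquad f_*(h)=B(\operatorname{sgn}h_1,\dots,\operatorname{sgn}h_K).\tag{1}$$
Here $B:\{\pm1\}^K\to\{\pm1\}$ is permutation-invariant and not constant. The committee, parity and AND machines are examples.

A teacher $w$ is drawn from the uniform measure $P_w$ on the product of the spheres. It gives noisy answers $\sigma^\mu$ to $p$ independent uniform questions $\xi^\mu$, and $p/N\to\alpha$ as $N\to\infty$. The student knows $B$ and the noise level, and is tested without noise.

The main result of [1] is that the onset of generalization is governed by the order index $n$ of $B$, whatever the noise. For $n=1$ generalization begins at once. For $n\ge2$ it begins at a critical loading $\alpha_c>0$, and for $n\ge3$ it begins with a jump. The derivation rests on the replica method and on a symmetric ansatz for the order parameters.

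The closest rigorous results are the adaptive interpolation proofs of Barbier et al. [2] for $K=1$ and of Aubin et al. [3] for fully connected machines, and the Hamilton–Jacobi proof of Chen and Xia [4] for layered generalized linear models. These proofs interpolate inside all local fields and integrate by parts in the inputs. They therefore start from Gaussian inputs and smooth channels, and binary inputs and sign units require further universality and approximation arguments. In [3] the order parameter is a matrix.

The proof below has no interpolating model, adaptive path, universality step or matrix order parameter. It works with the binary inputs directly. The only approximation of the channel is a few lines in Lemma 2.

Several ingredients have precedents:

- Reeves and Pfister [5] add one observation at a time in linear estimation.
- Dominguez and Mourrat [6] use the number of edges as the time of a Hamilton–Jacobi equation. Such equations for perceptrons are studied by Chen and Mourrat [7], and patterns are traded against a Gaussian field in [8].
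- A weak field is the standard means of concentrating overlaps. It is used in [2], which also contains the concavity in Lemma 1 for $K=1$.
- Our uniqueness argument is a one-dimensional version of that of Douglis and Kruzhkov (see [9]), which Mourrat [10] applied to inference.

### 1.2 Overview

- Section 2 fixes the notation and states the theorem.
- Section 3 proves the formulas for the free energy, the overlaps and the errors.
- Section 4 deduces the behaviour for small and large training sets.
- Section 5 contains the conclusions.

We use textbook tools: the Efron–Stein and Poincaré inequalities, Lindeberg's central limit theorem, Itô's formula and elementary convex analysis. The only other result we need is the I-MMSE identity [11]. If $x$ is a bounded random vector with law $\mu$, $g$ is an independent standard Gaussian vector and $y=tx+\sqrt t\,g$, then
$$\frac{d}{dt}\,\mathbb E\ln\int e^{y\cdot v-t|v|^2/2}\,\mu(dv)=\frac12\,\mathbb E\,\big|\mathbb E[x\mid y]\big|^2 .\tag{2}$$

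## 2 Basic theory

### 2.1 Noise and the version space

*Input noise* adds independent centred Gaussians of variance $\gamma\ge0$ to the local fields. *Output noise* flips the answer with probability $p_f<1/2$. We allow both at once and put
$$\rho=1-2p_f\in(0,1],\qquad \zeta=\frac1{1+\gamma}\in(0,1].$$
In the notation of [1], $\rho=\tanh(\beta/2)$. The mean answer and the likelihood are
$$f(h)=\rho\,\mathbb E_\eta f_*(h+\sqrt\gamma\,\eta),\qquad \phi(\sigma|h)=\tfrac12\big(1+\sigma f(h)\big),$$
with $\eta$ standard Gaussian. The partition function is
$$Z=\int P_w(dv)\prod_{\mu=1}^p\phi\big(\sigma^\mu|h(v,\xi^\mu)\big).\tag{3}$$

The normalized integrand is the posterior law of the teacher, or version space. Brackets $\langle\cdot\rangle$ denote averages over independent students $v,v',\dots$ drawn from it, and $R_k=v_k\cdot v_k'/M$ are their overlaps. By Bayes' rule one of the students may be replaced by the teacher.

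For a new question $\xi$ we abbreviate $\langle f(h(v,\xi))\rangle$ to $\langle f\rangle$. The Gibbs algorithm asks one student, and the Bayes algorithm takes the majority vote. Their mean errors are
$$\tfrac12\big(1-\mathbb E\langle f_*\rangle^2\big)\qquad\text{and}\qquad\tfrac12\big(1-\mathbb E|\langle f_*\rangle|\big).\tag{4}$$

### 2.2 The Boolean function and the error probabilities

Expand
$$B(u)=\sum_{S\subset\{1,\dots,K\}}B_{|S|}\prod_{k\in S}u_k ,$$
which also defines $B$ on $[-1,1]^K$. The *order index* $n$ is the least $m\ge1$ with $B_m\neq0$. The correlation moments of [1] are $b_0^\pm=(1\pm\rho B_0)/2$ and $b_m^\pm=\pm\rho B_m/2$ for $m\ge1$.

A hidden unit is *pivotal* if flipping it changes $B$. Let $n_c$ be the mean number of pivotal units when the hidden signs are uniformly random.

Two standard Gaussians with correlation $r$ have signs with correlation $\frac2\pi\arcsin r$. Hence, for independent standard Gaussian pairs $(h_k,h'_k)$ with correlations $R_k$,
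$$\mathbb E f(h)f(h')=\rho^2\kappa(\zeta R),\qquad \kappa(R):=\sum_SB_{|S|}^2\prod_{k\in S}\frac2\pi\arcsin R_k .\tag{5}$$
The power series of $\kappa$ has nonnegative coefficients with sum 1. We write $\kappa(q)$ for $\kappa(q,\dots,q)$.

Let $z,z'$ be independent standard Gaussian vectors in $\mathbb R^K$. Put $u_k(q)=\operatorname{erf}\big(z_k\sqrt{q/(2-2q)}\big)$, with $u_k(1)=\operatorname{sgn}z_k$. Since $B$ is multilinear,
$$\mathbb E_{z'}f\big(\sqrt q\,z+\sqrt{1-q}\,z'\big)=\rho B\big(u(\zeta q)\big).\tag{6}$$
Equations (5) and (6) hold for $f_*$ with $\rho=\zeta=1$. The errors belonging to an overlap $q$ are
$$\epsilon_{\rm G}(q)=\tfrac12\big(1-\kappa(q)\big),\qquad\epsilon_{\rm B}(q)=\tfrac12\big(1-\mathbb E|B(u(q))|\big).$$

### 2.3 The energy term

Let $s(x)\in[0,\ln2]$ be the entropy of a random sign with mean $x$, so that $s''(x)=-1/(1-x^2)$. Define
$$W(q)=\mathbb E\,s\big(\rho B(u(\zeta q))\big),\qquad V(\alpha,t)=\max_{0\le q<1}\Big\{\tfrac12\ln(1-q)+\tfrac12(1+t)q-\alpha W(q)\Big\}.\tag{7}$$
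At $t=0$ this is the replica-symmetric expression of [1, section 3.1], up to the constant which normalizes $\phi$.

**Lemma 1.** *$W$ is continuous, strictly decreasing and concave on $[0,1]$.*

*Proof.* Continuity follows from bounded convergence. Let $X_q$ be a Brownian motion in $\mathbb R^K$, and let $\psi_q(x)=\mathbb Ef(x+\sqrt{1-q}\,z')$. For $q<1$ this function is smooth and not constant, and $|\psi_q|<1$. Both $\psi_q(X_q)$ and $\nabla\psi_q(X_q)$ are martingales, and $W(q)=\mathbb E\,s(\psi_q(X_q))$. Itô's formula gives
$$-W'(q)=\frac12\,\mathbb E\,\frac{|\nabla\psi_q(X_q)|^2}{1-\psi_q(X_q)^2}>0 .\tag{8}$$
The quotient is integrable, being at most $K/(1-q)$ by Cauchy–Schwarz. The function $2|a|^2/(1-x^2)=|a|^2/(1+x)+|a|^2/(1-x)$ is jointly convex in $(a,x)$. By Jensen's inequality, (8) is therefore nondecreasing in $q$. ∎

The one-sided derivatives of $V$ in $\alpha$ and in $t$ are the extreme values of $-W(q)$ and $q/2$ over the maximizers in (7). Thus the maximizer at $(\alpha,0)$ is unique exactly when the convex function $V(\cdot,0)$ is differentiable at $\alpha$. This holds for all but countably many $\alpha>0$.

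### 2.4 The result

Let $q(\alpha)$ denote any maximizer in (7) at $t=0$. Put
$$c(q)=-\tfrac12\ln(1-q)-\tfrac q2,\qquad G(q)=W(0)-W(q),\qquad\alpha_c=\inf_{0<q<1}\frac{c(q)}{G(q)},$$
$$\lambda=\frac12\binom Kn\Big(\frac{2\zeta}\pi\Big)^n\frac{\rho^2B_n^2}{1-\rho^2B_0^2}.\tag{9}$$
The last quotient in (9) equals $(b_n^+)^2/(b_0^+b_0^-)$.

**Theorem.** *The following hold for every $B$ and all noise levels $\rho,\zeta\in(0,1]$.*

**(a)** *For every $\alpha>0$, $N^{-1}\mathbb E\ln Z\to V(\alpha,0)$. If $q(\alpha)$ is unique, then $|R_k|\to q(\alpha)$ in probability for every $k$, and the Gibbs and Bayes errors tend to $\epsilon_{\rm G}(q(\alpha))$ and $\epsilon_{\rm B}(q(\alpha))$.*

**(b)** *We have $q(\alpha)=0$ for $\alpha<\alpha_c$ and $q(\alpha)>0$ for $\alpha>\alpha_c$. Moreover:*

- *If $n=1$, then $\alpha_c=0$ and $q(\alpha)\sim2\lambda\alpha$ as $\alpha\to0$.*
- *If $n=2$, then $0<\alpha_c\le1/(4\lambda)$. Either $q$ jumps at $\alpha_c$, or the transition is continuous and $\alpha_c=1/(4\lambda)$.*
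- *If $n\ge3$, then $0<\alpha_c<\infty$ and $q$ jumps at $\alpha_c$.*

**(c)** *As $\alpha\to\infty$,*
$$\epsilon_{\rm G}(q(\alpha))\sim\frac{\sqrt2}{\pi\,\omega(\rho)\,\alpha}\quad\text{if }\zeta=1,\qquad\quad\epsilon_{\rm G}(q(\alpha))\sim\frac{n_c}{\pi\sqrt{|W'(1)|\,\alpha}}\quad\text{if }\zeta<1,$$
*where $\omega(\rho)=(2\pi)^{-1/2}\int_{\mathbb R}\big[s(\rho\operatorname{erf}(x/\sqrt2))-s(\rho)\big]dx$ does not depend on $B$.*

The absolute value in (a) is needed. A parity machine, for instance, is unchanged when two coupling vectors are reversed.

## 3 The free energy for identical noise levels

### 3.1 An auxiliary field

We give the student, in addition to the examples, the field $y=tw+\sqrt t\,g$, where $t\ge0$ and $g$ is standard Gaussian in $\mathbb R^N$. This multiplies the integrand of (3) by $e^{y\cdot v-tN/2}$. Write $Z_t$ and $\langle\cdot\rangle_t$ for the new partition function and posterior. We may also give each block its own strength $t_k$.

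The sum of independent fields of strengths $t$ and $\delta$ has strength $t+\delta$, and it gives the same posterior as the pair. Conditional Jensen therefore shows, for every bounded vector-valued function $T(v)$, that
$$\mathbb E|\langle T\rangle_t|^2\ \text{ is nondecreasing in the strengths.}\tag{10}$$

Let $F_N(p/N,t)=N^{-1}\mathbb E\ln Z_t$, interpolated linearly in the first variable. Apply (2) to $\mu=\langle\cdot\rangle_0$ and use the symmetry between the blocks. This gives
$$\partial_tF_N=\tfrac12q_N(t),\qquad q_N(t):=N^{-1}\mathbb E|\langle v\rangle_t|^2=\mathbb E\langle R_k\rangle_t\in[0,1].\tag{11}$$
One more example multiplies $Z_t$ by the conditional probability of its answer, so
$$N\big[F_N(\tfrac{p+1}N,t)-F_N(\tfrac pN,t)\big]=-\mathbb E\,s(\langle f\rangle_t).\tag{12}$$
The $F_N$ are thus uniformly Lipschitz. They are convex in $t$ by (10), and convex in $\alpha$ because further examples reduce the entropy of a new answer.

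For $p=0$ and $t>0$, rotation invariance makes $\langle v_k\rangle_t$ parallel to $y_k$. The cosine of the angle between $w_k$ and $y_k$ tends to $\sqrt{t/(1+t)}$ in probability. Hence $q_N(t)\to t/(1+t)$, and
$$F_N(0,t)\to\tfrac12\big(t-\ln(1+t)\big)=V(0,t).\tag{13}$$

We shall show that the right side of (12) is asymptotically $-W(q_N)$. Together with (11), this is a closed equation for the free energy.

### 3.2 Self-averaging of the free energy

**Lemma 2.** *For $p=O(N)$ and fixed strengths $t_1,\dots,t_K$, we have $\mathbb E|\ln Z_t-\mathbb E\ln Z_t|=o(N)$.*

*Proof.* Suppose first that $\rho<1$ and $\gamma>0$. Then $f$ is Lipschitz, and replacing one example changes $\ln Z_t$ by at most $\ln(2/(1-\rho))$. Given $(w,g)$ the examples are independent, so the conditional variance is $O(N)$ by Efron–Stein.

The conditional mean is an $O(\sqrt N)$-Lipschitz function of $(w,g)$. Indeed, $|\nabla_y\ln Z_t|\le\sqrt N$. Also, the answers of two teachers $w,\tilde w$ to the same questions can be coupled so that the mean number of differences is at most
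$$Cp\,\mathbb E_\xi|h(w,\xi)-h(\tilde w,\xi)|\le Cp\,|w-\tilde w|/\sqrt M .$$
The law of $(w,g)$ satisfies the Poincaré inequality with constant $M/(M-1)$. The conditional mean therefore has variance $O(N)$ as well.

In general, fix $0<\varepsilon<1/2$. The teacher's local fields are asymptotically Gaussian. We can therefore choose nearby noise levels $\rho'<1$, $\gamma'>0$ and couple the two lists of answers $\sigma,\sigma'$ so that, for large $N$, each answer differs with probability at most $\varepsilon$. By Bayes' rule,
$$\ln Z_t-\ln Z_t'=\ln P(\sigma|\xi,y)-\ln P(\sigma'|\xi,y),$$
where $\xi$ is the list of questions. Both terms on the right are at least $\ln P(\sigma,\sigma'|\xi,y)$. Their mean excesses over it are the conditional entropies of one list given the other and $(\xi,y)$, and each is at most $p\,s(1-2\varepsilon)$. So $\mathbb E|\ln Z_t-\ln Z'_t|\le2p\,s(1-2\varepsilon)$. Now let $\varepsilon\to0$. ∎

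### 3.3 Self-averaging of the overlaps

**Lemma 3.** *Let $p=O(N)$, fix $t\ge0$ and $\delta>0$, and put $\Delta=q_N(t+\delta)-q_N(t)$. Then for every $k$,*
$$\mathbb E\langle|R_k-q_N(t)|\rangle_t\le\sqrt{2K\Delta}+2\Delta+o(1).$$

*Proof.* Let $\mathcal D$ denote the examples and the field $y$. Put $m=\langle v\rangle_t$ and $Q_k=|m_k|^2/M$, so that $\mathbb EQ_k=q_N(t)$. Let $y'$ be a further field of strength $\delta$, and let $m'=\mathbb E[w|\mathcal D,y']$. Then $\mathbb E|m'-m|^2=N\Delta$.

*Fluctuations within the version space.* Let $\Lambda$ be the largest eigenvalue of the covariance of $\langle\cdot\rangle_t$, with unit eigenvector $e$. The quantity $e\cdot y'/\delta$ estimates $e\cdot w$ with mean square error $1/\delta$, and $e\cdot m'$ does at least as well. Hence
$$\mathbb E\Lambda=\mathbb E\big(e\cdot(w-m')\big)^2+\mathbb E\big(e\cdot(m'-m)\big)^2\le1/\delta+N\Delta .$$
In the decomposition $M(R_k-Q_k)=(v_k-m_k)\cdot v_k'+m_k\cdot(v_k'-m_k)$, the two terms are orthogonal and each has second moment at most $\Lambda M$. Thus $\mathbb E\langle(R_k-Q_k)^2\rangle_t\le2K\Delta+o(1)$.

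*Fluctuations with the data.* Let $Z^+$ be the partition function when only the block $y_k'$ is added to $\mathcal D$, and set
$$J=\frac2{\delta M}\,\mathbb E[\ln Z^+-\ln Z_t\mid\mathcal D].$$
Apply (2) to the law of $w_k$ given $\mathcal D$. It shows that $J$ is the average of $M^{-1}\mathbb E\big[\,|\mathbb E[w_k|\mathcal D,y'_k]|^2\,\big|\,\mathcal D\big]$ as the strength of $y'_k$ runs over $[0,\delta]$. Hence $J\ge Q_k$ by Jensen, and $\mathbb EJ\le q_N(t+\delta)$ by (10). So $\mathbb E|J-Q_k|\le\Delta$. Lemma 2 gives $\mathbb E|J-\mathbb EJ|=o(1)$, and therefore $\mathbb E|Q_k-\mathbb EQ_k|\le2\Delta+o(1)$. ∎

Suppose that, along some sequence, $F_N(p/N,\cdot)$ converges to a function which is differentiable at $t>0$, with derivative $q/2$. By convexity, $q_N(t)\to q$ and $\lim_{\delta\to0}\limsup_N\Delta=0$. Lemma 3 then gives
$$R_k\to q\quad\text{in probability under }\mathbb E\langle\cdot\rangle_t,\text{ for every }k.\tag{14}$$
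This is both replica symmetry and the symmetry between the hidden units.

### 3.4 One more example

**Lemma 4.** *For any $p$ and $t\ge0$,*
$$\mathbb E\langle f\rangle_t^2=\rho^2\,\mathbb E\langle\kappa(\zeta R)\rangle_t+o(1),\qquad\mathbb E\langle f_*\rangle_t^2=\mathbb E\langle\kappa(R)\rangle_t+o(1).\tag{15}$$
*If (14) holds, then $\langle f\rangle_t\to\rho B(u(\zeta q))$ and $\langle f_*\rangle_t\to B(u(q))$ in law. In particular $\mathbb E\,s(\langle f\rangle_t)\to W(q)$.*

*Proof.* Write $\mathbb E\langle f\rangle_t^L=\mathbb E\big\langle\prod_{a\le L}f(h(v^a,\xi))\big\rangle_t$. Each student $v^a$ has marginal law $P_w$, so its largest coordinate is $o(\sqrt M)$ in probability. The new question $\xi$ is independent of the students.

Take any deterministic sequence of $L$-tuples with coordinates $o(\sqrt M)$ and convergent overlaps. By Lindeberg's theorem the fields $h_k(v^a,\xi)$ converge jointly to standard Gaussians. These are independent for different $k$, and their correlations are the limiting overlaps. Our integrand is bounded and is continuous outside the null set where a field vanishes.

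The overlaps range over a compact set. We may thus replace the fields by Gaussians with the same covariance, at a cost $o(1)$, and the Gaussian expectation is continuous in the overlaps.

For $L=2$, equation (5) now gives (15). Under (14) the limiting fields are $\sqrt q\,z+\sqrt{1-q}\,z^a$, with $z,z^1,\dots,z^L$ independent. By (6), all moments of the bounded variable $\langle f\rangle_t$ converge to those of $\rho B(u(\zeta q))$. The same argument applies to $f_*$. ∎

### 3.5 The equation and its solution

By Arzelà–Ascoli, it suffices to identify every locally uniform subsequential limit $F$ of $F_N$. Such a limit is Lipschitz and convex in each variable. At an interior point where $F$ is differentiable, convexity makes the slope (12) converge to $\partial_\alpha F$. So (13), (14) and Lemma 4 give
$$\partial_\alpha F=-W(2\partial_tF)\quad\text{a.e.},\qquad F(0,t)=V(0,t).\tag{16}$$
By the remark after Lemma 1, $V$ satisfies (16) too. We show that $F=V$.

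Let $q=2\partial_t^+F$ and $\tilde q=2\partial_t^+V$. Both are nondecreasing in $t$. Put
$$b=2\,\frac{W(\tilde q)-W(q)}{q-\tilde q},$$
read as $-2W'(\tilde q)$ when $q=\tilde q$. By Lemma 1, $b$ is nonnegative and nondecreasing in $t$. By (16), the function $D=|F-V|$ satisfies $\partial_\alpha D=b\,\partial_tD$ almost everywhere.

Both $F$ and $V$ lie between $V(0,t)-\alpha\ln2$ and $V(0,t)$, so $D\le\alpha\ln2$. Since $\tilde q$ is a maximizer in (7), also
$$\tfrac12\ln(1-\tilde q)+\tfrac12(1+t)\ge V(0,t)-\alpha\ln2 .$$
This says $(1-\tilde q)^{-1}\le e\,4^\alpha(1+t)$. By concavity of $W$, we get $b\le2\ln2/(1-\tilde q)\le C(1+t)$ for bounded $\alpha$.

Now put $\tilde D=D/(1+t)^2$. For almost every $\alpha$,
$$\frac d{d\alpha}\int_0^\infty\tilde D\,dt=\int_0^\infty b\,\partial_t\tilde D\,dt+\int_0^\infty\frac{2b}{1+t}\,\tilde D\,dt\le2C\int_0^\infty\tilde D\,dt .$$
The inequality holds because integration by parts turns the first integral into $-(b\tilde D)|_{t=0}-\int\tilde D\,db\le0$. Since $\tilde D=0$ at $\alpha=0$, Gronwall's inequality gives $D\equiv0$.

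Thus $F_N\to V$ locally uniformly on $[0,\infty)^2$. Setting $t=0$ proves the first assertion of (a).

### 3.6 Switching off the field

Let $q=q(\alpha)$ be unique. Then $V(\cdot,0)$ is differentiable at $\alpha$, so (12) gives $\mathbb E\,s(\langle f\rangle_0)\to W(q)$.

Take $t>0$ at which $V(\alpha,\cdot)$ is differentiable, and let $q_t$ be the maximizer there. Then (14) holds with $q_t$, and $q_t\to q$ as $t\to0$. Now $\langle f\rangle_0$ is a conditional expectation of $\langle f\rangle_t$, and $s(x)+x^2/2$ is concave. Therefore
$$\mathbb E\langle f\rangle_t^2-\mathbb E\langle f\rangle_0^2\le2\,\mathbb E\big[s(\langle f\rangle_0)-s(\langle f\rangle_t)\big]=2\big[W(q)-W(q_t)\big]+o(1).\tag{17}$$

Consider a monomial $R^a=\prod_kR_k^{a_k}$. We have $\langle R^a\rangle_t=|\langle T\rangle_t|^2$ with $T=\bigotimes_k(v_k/\sqrt M)^{\otimes a_k}$. So (10) gives
$$\mathbb E\langle R^a\rangle_0\le\mathbb E\langle R^a\rangle_t=q_t^{|a|}+o(1).\tag{18}$$
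By (15), the left side of (17) is, up to $o(1)$, a combination of the gaps in (18) with fixed nonnegative coefficients. Let $N\to\infty$ and then $t\to0$. It follows that
$$\mathbb E\langle R^a\rangle_0\to q^{|a|}\quad\text{for every monomial occurring in }\kappa.\tag{19}$$
This yields the rest of (a).

- *Gibbs error.* Summing (19) and using (15) gives $\mathbb E\langle f_*\rangle_0^2\to\kappa(q)$. Now use (4).
- *Bayes error.* We have $\mathbb E(\langle f_*\rangle_t-\langle f_*\rangle_0)^2=\mathbb E\langle f_*\rangle_t^2-\mathbb E\langle f_*\rangle_0^2\to\kappa(q_t)-\kappa(q)$, which vanishes as $t\to0$. By Lemma 4, $\mathbb E|\langle f_*\rangle_0|\to\mathbb E|B(u(q))|$.
- *Overlaps.* Applying (18) to high even powers shows that $|R_k|\le q+o(1)$ in probability. For any set $S$ of $n$ units, the product $\prod_{k\in S}R_k$ occurs in $\kappa$, so its mean tends to $q^n$. Together these force $|R_k|\to q$.

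## 4 The influence of the noise

### 4.1 Small training sets: $q\to0$

By (5) and (6), the variable $B(u(\zeta q))$ has mean $B_0$ and variance
$$\kappa(\zeta q)-\kappa(0)\sim\binom KnB_n^2\Big(\frac{2\zeta q}\pi\Big)^n .$$
Its third absolute central moment is $O(q^{3n/2})$, because $|u_k|\le C\sqrt q\,|z_k|$ for small $q$. Expanding $s$ to second order about $\rho B_0\in(-1,1)$ gives
$$G(q)\sim\lambda q^n,\qquad\text{while}\qquad c(q)\sim q^2/4.\tag{20}$$
The noise changes the coefficient $\lambda$ and leaves the exponent $n$ alone.

The overlap $q(\alpha)$ maximizes $\alpha G-c$, which vanishes at $q=0$. So $q(\alpha)=0$ below $\alpha_c$ and $q(\alpha)>0$ above it. Since $G$ is strictly increasing, $q(\alpha)$ is nondecreasing.

The ratio $c/G$ is positive and continuous on $(0,1)$, and it diverges at 1. There are two possibilities.

- Its infimum is attained at some $q_c\in(0,1)$. Then $q_c$ is a maximizer at $\alpha_c$, so $q(\alpha)\ge q_c$ for $\alpha>\alpha_c$. The overlap jumps.
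- Its infimum is not attained. Then $\alpha_c=\lim_{q\to0}c/G$, and 0 is the only maximizer at $\alpha_c$. So $q(\alpha)\to0$ as $\alpha\downarrow\alpha_c$.

By (20), $\lim_{q\to0}c/G$ equals $0$ for $n=1$, equals $1/(4\lambda)$ for $n=2$, and is infinite for $n\ge3$. This gives the three cases.

For $n=1$ it remains to find the slope. Put $q(\alpha)=\alpha r$. As $\alpha\to0$,
$$\alpha^{-2}(\alpha G-c)=(1+o(1))\,\lambda r-(1+o(1))\,r^2/4 .$$
Comparison with $r=2\lambda$ shows that $r\to2\lambda$. This proves (b).

Two further conclusions of [1] follow at once.

- *Rescaling.* If $B_0=0$ or $\rho=1$, the noise multiplies $\lambda$ by $\rho^2\zeta^n$. The initial growth of $q$ and the value $1/(4\lambda)$ are therefore described by $\alpha_{\rm eff}=(1-2p_f)^2\zeta^n\alpha$.
- *No other student generalizes earlier.* For $\alpha<\alpha_c$ the Bayes error tends to $(1-|B_0|)/2$, the error of the best constant guess. No algorithm beats the Bayes algorithm, so no choice of the student's noise level can advance the transition.

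### 4.2 An example: the parity machine with $K=2$

Here $n=2$, and the transition is continuous at every noise level. Take first $\zeta=1$. Then $\psi_q(x)=\rho\,U(x_1)U(x_2)$ with $U(x)=\operatorname{erf}(x/\sqrt{2-2q})$.

A centred square has smaller Gaussian measure than the centred disc of equal area. This is Pólya's bound $1-\operatorname{erf}(x/\sqrt2)^2\ge e^{-2x^2/\pi}$. Use it in (8), together with $1-2/\pi>1/3$ and $\arcsin q\le q/\sqrt{1-q^2}$. With $U$ evaluated at a Gaussian of variance $q$, we get
$$G'(q)\le\rho^2\,\mathbb E\frac{U'^2}{1-U^2}\;\mathbb EU^2\le\rho^2\cdot\frac2{\pi(1-q)}\sqrt{\frac{1-q}{1-q/3}}\cdot\frac{2q}{\pi\sqrt{1-q^2}}<\frac{8\rho^2}{\pi^2}\,c'(q)$$
for $0<q<1$.

Input noise replaces $G(q)$ by $G(\zeta q)$, and $c(\zeta q)\le\zeta^2c(q)$. Hence $c/G>\pi^2/(8\rho^2\zeta^2)=1/(4\lambda)$ on $(0,1)$. The infimum is not attained, and $\alpha_c=\pi^2/(8\rho^2\zeta^2)$.

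### 4.3 Large training sets: $q\to1$

We first show that
$$W(q)-W(1)\sim A(1-q)^\nu,\qquad(\nu,A)=\begin{cases}(1,\ |W'(1)|),&\zeta<1,\\ (\tfrac12,\ n_c\,\omega(\rho)),&\zeta=1.\end{cases}\tag{21}$$
For $\zeta<1$, $W(q)$ is the energy term without input noise, evaluated at $\zeta q$. By (8), $W'(1)$ is finite and negative.

For $\zeta=1$, put $\chi(u)=s(\rho B(u))-s(\rho)$. This function is Hölder continuous with exponent $1/2$ and vanishes at the corners of the cube. Let $\chi_k(u)$ be its value after all coordinates except $u_k$ are replaced by their signs, and let $d_k=1-|u_k|$. Singling out the largest $d_k$ shows that
$$\Big|\chi-\sum_k\chi_k\Big|\le C\sum_{j\ne k}(d_jd_k)^{1/4}.$$
At $u=u(q)$ the $d_k$ are independent and $\mathbb E\,d_k^{1/4}=O(\sqrt{1-q})$. So the right side has mean $O(1-q)$.

Further, $\chi_k=s(\rho u_k)-s(\rho)$ if unit $k$ is pivotal, and $\chi_k=0$ otherwise. Being pivotal is independent of $u_k$. Rescaling $z_k$ gives $\mathbb E[s(\rho u_k)-s(\rho)]\sim\omega(\rho)\sqrt{1-q}$, which proves (21).

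Since $W$ is strictly decreasing, $q(\alpha)\to1$ as $\alpha\to\infty$. Put $r=\alpha A(1-q(\alpha))^\nu$. Up to a term depending only on $\alpha$, the expression maximized in (7) is
$$\frac1{2\nu}\ln r-(1+o(1))\,r+o(1).$$
Comparison with $r=1/(2\nu)$ shows that $r\to1/(2\nu)$.

Finally, in (5) the hidden signs disagree independently with probability $\pi^{-1}\arccos q$. Hence $\epsilon_{\rm G}(q)\sim n_c\pi^{-1}\sqrt{2(1-q)}$. Inserting $1-q(\alpha)\sim(2\nu A\alpha)^{-1/\nu}$ gives (c) and completes the proof of the theorem. ∎

## 5 Conclusions

For identical noise levels, the replica-symmetric theory of Schottky and Krey is exact. The field measures the overlap, and the overlap determines the entropy of the next answer. These two facts give the equation (16), and convexity selects its solution, also across first-order transitions.

The "Aha-effect" persists because noise cannot change the exponent in (20). For large training sets, input noise does change the exponent in (21), and it slows the decay of the error from $1/\alpha$ to $1/\sqrt\alpha$.

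We have not treated the further, largely numerical, studies in [1]. The "interim" transitions of particular machines are reduced by (a) to the one-dimensional problem (7). The learning curves for unequal noise levels, and the replica symmetry breaking found there, lie outside this proof, which uses that the version space is the posterior.
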